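# Oracle-relative regret bounds for search in score space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $k$ of $m$ planning constraints to evaluate when their scores are jointly Gaussian. Kim, Wang, Kaelbling and Lozano-Pérez split the scores into a latent signal and white noise. They state a regret bound for their algorithm BOX that depends on the information gain $\rho_k$ and not on $m$. That bound fails for large $m$, and the standard repair costs a factor $\sqrt{\log m}$.

We prove a bound that does not involve $m$. It compares the regret with that of an oracle who is given the whole latent signal, and its coefficient is $1/(1-\sqrt{1-e^{-2\rho_k/k}})$. This coefficient is exactly optimal, over all adaptive algorithms, for every $k$ and $\rho_k$. We extend the comparison to correlated noise and singular covariances. We also give an algorithm without parameters whose regret is bounded by an eigenvalue tail. For every prior, this tail determines the regret of the best fixed design up to a logarithmic factor and a constant factor in the budget.

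## 1. Introduction

A task and motion planner runs much faster when some of its decisions, such as a grasp or a base pose, are fixed beforehand. Kim et al. (2018) keep a library of such constraints and fit a Gaussian to their scores on past problems. On a new problem, their algorithm BOX picks constraints by an upper confidence bound. Every evaluation is a call to the planner, so only a small part of the library can be tried.

Their Theorem 1 states that the regret falls to a noise floor at a rate set by the information gain. It leaves three questions: (1) what the correct floor is, (2) how fast the floor can be approached, and (3) what holds when the covariance has no white-noise component.

The first question arises because the stated floor does not depend on the library size. We show that no algorithm can attain it. We replace it with the regret of an oracle who knows the latent signal but not the noise.

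For the second question, existing methods bound the largest posterior variance and take a union bound over the library. This charges for every constraint, including those that have no chance of being the best. We show that the excess over the floor is at most a vanishing multiple of the floor itself.

The third question matters because an empirical covariance is singular whenever there are no more training problems than constraints. The hypothesis of the original theorem then fails.

Our contributions are the following.

- In the model of Kim et al., we prove oracle-relative bounds, with high probability and in expectation, with the optimal coefficient (Theorem 1). The algorithm is BOX with a different schedule for its exploration constant. For unmodified BOX we prove an additive bound with the optimal leading constant (Proposition 2).
- We prove a relative bound for every Gaussian split into signal and noise, by evaluating constraints in pairs (Theorem 4).
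- We give an algorithm that needs no split. It has a spectral regret bound, with a nearly matching lower bound for fixed designs on every prior (Theorem 5).

## 2. Related work

Information-gain bounds originate with Srinivas et al. (2010), whose finite-domain bound contains $\sqrt{\log m}$. Kim et al. (2018) adapt their argument to exact evaluations. Wang, Kim and Kaelbling (2018) study the error of estimating the prior, which we do not address.

For exact evaluations, Iwazaki (2025) obtains nearly optimal rates for GP-UCB from sharper bounds on posterior variances, and Takeno and Iwazaki (2026) extend that approach to parallel evaluations. Vakili et al. (2021) analyze maximum-variance sampling followed by a greedy choice, which is the rule in our Theorem 1. These works bound regret by a confidence multiplier times a standard deviation. Our variance estimate is of the same kind as theirs. What is new is the passage from variance to regret, which gives a relative error and has no confidence multiplier.

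Wüthrich, Schölkopf and Krause (2021) allow any covariance and guarantee roughly a fraction $\sqrt{\log k/\log m}$ of the expected maximum. Their ratio concerns the value found and depends on $m$, whereas ours concerns the regret and does not. De Freitas, Smola and Zoghi (2012) obtain exponential rates under smoothness assumptions, which a score matrix need not satisfy.

We borrow several ideas.

- Designs aimed at differences between arms appear in Soare, Lazaric and Munos (2014). Katz-Samuels et al. (2020) replace union bounds by Gaussian widths.
- Selection by maximal volume is classical (Goreinov and Tyrtyshnikov, 2001). Neumayer and Ullrich (2026) use it to compare sampling widths with Gelfand widths. The rank estimate in our Lemma 8 is an inequality of that type, and we do not claim it as new.
- A rescaling of the matrix in Theorem 5 occurs in the analysis of Thompson sampling by Russo and Van Roy (2016).
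- Our potential function for that matrix comes from volume sampling (Deshpande and Rademacher, 2010; Guruswami and Sinop, 2012).

## 3. Problem formulation

The constraints are $\Theta=\{1,\dots,m\}$, and their scores are $J\sim\mathcal N(\mu,\Sigma)$. As in the theorem of Kim et al., the prior is known and evaluations are exact. We write $\max v$ for the largest coordinate of $v$, break ties by smallest index, and let $\theta_*$ maximize $J$. An algorithm that makes at most $k$ evaluations $\theta^{(1)},\theta^{(2)},\dots$ has regret
$$r_k=\max J-\max_t J_{\theta^{(t)}}.$$

A *split* is a representation $J=f+\xi$ with independent $f\sim\mathcal N(\mu,F)$ and $\xi\sim\mathcal N(0,N)$. Its information gain is
$$\rho_k=\max_{|A|\le k}I(f_A;J_A).$$
Kim et al. use the *white split* $N=\sigma^2I$, which requires $\Sigma\succeq\sigma^2I$ with $\sigma>0$. For this split we take $k\le m$, and then $\rho_k=\max_{|A|=k}\frac12\log\det(\sigma^{-2}\Sigma_A)$.

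The *oracle* sees all $m$ coordinates of $f$ and selects the maximizer $\theta_f$ of $f$. Its regret and expected regret are
$$r_f=\max J-J_{\theta_f},\qquad R_f=\mathbb E r_f=\mathbb E\max J-\mathbb E\max f.$$
Our algorithms never observe $f$. For $\kappa\ge1$ we put
$$\alpha(\kappa)=\sqrt{1-1/\kappa},\qquad \varepsilon(\kappa)=\frac{\alpha(\kappa)}{1-\alpha(\kappa)}=\kappa-1+\sqrt{\kappa(\kappa-1)}.$$

### 3.1 Algorithms

In each round, BOX evaluates the untried constraint that maximizes the posterior mean plus $\zeta$ posterior standard deviations.

To *commit* means to evaluate a maximizer $\hat\theta$ of the posterior mean, unless it has already been evaluated. The algorithm BOX$^\infty$ evaluates a constraint of largest posterior variance in each of the first $k-1$ rounds and then commits. It corresponds to the schedule $\zeta=\infty,\dots,\infty,0$ and uses neither $\sigma$ nor a confidence level.

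### 3.2 Illustrative examples

**Independent scores.** Let $c>\max_x\Sigma_{xx}$. Theorem 1 of Kim et al. asserts that, with probability at least $1-\delta$,
$$r_k\le2\sqrt{2\log\tfrac1\delta\left(\frac{2(c-\sigma^2)\rho_k}{k\log(c\sigma^{-2})}+\sigma^2\right)}.\tag{1}$$
Take $\mu=0$, $\Sigma=I$, $\sigma=1$ and $c=2$. Then $\rho_k=0$, and the right side is $2\sqrt{2\log(1/\delta)}$. Any algorithm sees at most $k$ independent standard normals, while $\max J\to\infty$ in probability as $m\to\infty$. So (1) is false for large $m$. Its proof applies a tail bound for a fixed coordinate to the random coordinate $\theta_*$.

**Decoys.** Let $k=4d$. The library has $k$ decoys with independent $\mathcal N(0,1)$ scores. It also has a target for each $u\in\{\pm1\}^d$, with score $\langle u,g\rangle/\sqrt d-1$, where $g\sim\mathcal N(0,I_d)$ is independent of the decoys. The best target scores $T=\|g\|_1/\sqrt d-1$.

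For every finite $\zeta$, an untried decoy has a larger index than every target. BOX therefore evaluates only decoys, and
$$\mathbb E r_k\ge\sqrt{2d/\pi}-1-\sqrt{2\log k}.$$
Moreover, any $k$ evaluations leave some posterior variance equal to 1. Bounds based on the largest posterior variance cannot be small here.

Now let $\xi$ be the decoy scores and $f$ the target scores, each extended by zero. Then $F$ has rank $d$, and $R_f\le k\,\mathbb E(\xi_1-T)_+=e^{-\Omega(d)}$ by Gaussian concentration. Theorem 4 gives $\mathbb E r_k\le8R_f=e^{-\Omega(d)}$ with the same budget.

## 4. Theoretical analysis of BOX

### Theoretical results

We begin with the main theorem, then compare it with earlier bounds and describe the proof.

**Theorem 1.** *Take the white split. Let $\kappa=e^{2\rho_k/k}$, $\varepsilon=\varepsilon(\kappa)$ and $b=1+\sqrt\kappa+\sqrt{\kappa-1}$.*

*(a) For $\delta\in(0,1)$, with probability at least $1-\delta$, BOX$^\infty$ satisfies*
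$$r_k\le(1+\varepsilon)\left(r_f+b\sigma\sqrt{2\log\tfrac1\delta}\right)+0.6\,\varepsilon\sigma.$$

*(b) BOX$^\infty$ also satisfies*
$$\mathbb E r_k\le(1+\varepsilon)R_f+\varepsilon\min\{0.6\,\sigma,\ R_f\}.$$

*(c) Fix any $k\ge1$, $\sigma>0$ and $\kappa\ge1$. The prior $\mathcal N(0,\kappa\sigma^2I_m)$ has $e^{2\rho_k/k}=\kappa$. As $m\to\infty$, for any adaptive randomized algorithms, $r_f\to\infty$ and $r_k/r_f\to1+\varepsilon$ in probability. Likewise $R_f\to\infty$ and $\mathbb E r_k/R_f\to1+\varepsilon$.*

By (c), the coefficient $1+\varepsilon$ of the oracle's regret cannot be lowered, even if an arbitrary additive term depending on $(k,\rho_k,\sigma,\delta)$ is allowed.

When $\rho_k/k\to0$, we have $\varepsilon\sim\sqrt{2\rho_k/k}$. The bound in (a) then reduces to $r_f+2\sigma\sqrt{2\log(1/\delta)}$, which is the floor in (1) plus the oracle's regret. Part (b) gives the purely relative bound $\mathbb E r_k\le(1+2\varepsilon)R_f$.

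For comparison, the existing method combines a variance estimate (Lemma 6) with a maximal inequality. Applied to $J$ and to $f$, it shows that BOX$^\infty$ satisfies
$$\mathbb E r_k\le\sigma\sqrt{2\kappa\log m},\qquad \mathbb E r_k\le R_f+\sqrt{\kappa-1}\;\sigma\sqrt{2\log m}.\tag{2}$$
When $\rho_k=O(k)$, we have $\varepsilon=O(\sqrt{\kappa-1})$. Part (b) then replaces $\sigma\sqrt{2\log m}$ in the excess term of (2) by a constant multiple of $R_f$.

One always has $R_f\le\mathbb E\max\xi\le\sigma\sqrt{2\log m}$, and $R_f$ can be far smaller. Summing $\mathbb E(J_x-J_{\theta_f})_+$ over $x$ gives
$$R_f\le\sigma\,\mathbb E\sum_{x\ne\theta_f}\exp\left(-\frac{(\max f-f_x)^2}{4\sigma^2}\right).$$
Thus constraints whose signal is far from the top contribute very little.

Unmodified BOX also approaches the oracle, provided $\zeta$ is taken larger than usual.

**Proposition 2.** *Take the white split and any $\kappa>1$ with $\kappa\ge e^{2\rho_k/k}$. Let $\zeta_0=\sqrt{2\log(2m/\delta)}$. With probability at least $1-\delta$, BOX with $\zeta=\zeta_0/\alpha(\kappa)$ satisfies*
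$$r_k\le r_f+\sigma\zeta_0\sqrt{\kappa-1}+(1+\sqrt\kappa)\,\sigma\sqrt{2\log(2/\delta)}.$$

On the priors of Theorem 1(c), every algorithm has $r_k-r_f\sim\sigma\sqrt{2(\kappa-1)\log m}$ in probability. The leading constant is therefore optimal here too.

The idea behind Theorem 1 is to interpolate between the posterior mean $X$ and the true scores $J$. We show that the maximum of $(1-\alpha)X+\alpha J$ is essentially at least as large as that of $f$. Convexity of the maximum turns this into a ratio of regrets. The next lemma is the simplest form of the argument, and it holds for every split.

**Lemma 3.** *Suppose a fixed set $S$ and a number $\kappa\ge1$ satisfy*
$$\operatorname{Var}(J_x-J_y\mid J_S)\le\kappa\operatorname{Var}(\xi_x-\xi_y)\quad\text{for all }x,y.\tag{3}$$
*Then evaluating $S$ and committing has expected regret at most $(1+\varepsilon(\kappa))R_f$.*

To reach the exact coefficient and the high-probability bound, we carry out the comparison conditionally on the observations. Appendix A contains the proofs.

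## 5. Constructing a set of pairs

We now drop the assumption $\Sigma\succeq\sigma^2I$. Condition (3) concerns differences of scores, which suggests evaluating constraints two at a time.

### 5.1 A given split

For each pair with $\operatorname{Var}(J_x-J_y)>0$, define the *contrast*
$$z_{xy}=\frac{J_x-J_y-\mu_x+\mu_y}{\sqrt{\operatorname{Var}(\xi_x-\xi_y)}}.$$
Vanishing denominators are handled by a perturbation in Lemma 8. Let $q=\lfloor k/2\rfloor$.

**Algorithm PAIRS.**

1. Choose $q-1$ linearly independent contrasts. If there are not that many, take a basis of the contrasts and skip step 2.
2. While exchanging one chosen contrast for another increases the determinant of their covariance matrix, make the exchange.
3. Evaluate the set $S$ of endpoints of the chosen contrasts, and commit.

**Theorem 4.** *Take any split and $k\ge2$, and let $d=\operatorname{rank}F$. Suppose that*
$$\bar\kappa=\min\left\{e^{2\rho_k/q},\ \left(\frac{q}{(q-d)_+}\right)^2\right\}$$
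*is finite. Then PAIRS satisfies $\mathbb E r_k\le(1+\varepsilon(\bar\kappa))R_f$.*

Kim et al. illustrate their theorem with a linear kernel of rank $d$ plus white noise. For that prior and $k\ge4d$, Theorem 4 gives
$$\mathbb E r_k\le\bigl(1+O(\sqrt{d/k})\bigr)R_f$$
with an absolute constant. This bound contains no logarithm, and the factor does not depend on the signal-to-noise ratio.

### 5.2 No split

Write $J_x=\mu_x+\langle a_x,g\rangle$ with $g$ standard Gaussian, and define
$$M=\mathbb E[a_{\theta_*}g^{\mathsf T}].$$
Its nonzero eigenvalues are those of the matrix $[\operatorname{Cov}(\mathbf 1\{\theta_*=x\},J_y)]_{x,y}$. Lemma 9 shows that $M$ is symmetric and positive semidefinite. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, and put $T_d=\sum_{i>d}\lambda_i$.

For $B\succeq0$, let $e_j(B)$ be the $j$th elementary symmetric function of its eigenvalues. Put
$$\Psi_j(B)=(j+1)\,e_{j+1}(B)/e_j(B),\qquad 0/0=0.$$

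Let $\mathcal H_t$ be the history after $t$ pairs. Let $Q_t$ project onto the orthogonal complement of the vectors $a_x$ evaluated so far, and set
$$M_t=Q_t\,\mathbb E[a_{\theta_*}g^{\mathsf T}\mid\mathcal H_t]\,Q_t.$$

**Algorithm SPECTRAL.** Let $s=\lfloor(k-1)/2\rfloor$.

1. For $t=0,\dots,s-1$, evaluate the pair whose resulting projection $Q_{t+1}$ minimizes $\Psi_{s-t-1}(Q_{t+1}M_tQ_{t+1})$.
2. Commit.

**Theorem 5.** *Let $\mu$ and $\Sigma\succeq0$ be arbitrary, and let $D^2=\max_{x,y}\operatorname{Var}(J_x-J_y)$.*

*(a) SPECTRAL satisfies*
$$\mathbb E r_k\le\min_{0\le d\le s}\frac{s+1}{s+1-d}\,T_d\le2\,T_{\lfloor k/4\rfloor}.$$

*(b) Suppose $T_d>0$. If a rule observes $d$ scores chosen in advance and then names a constraint $\theta$, then*
$$\mathbb E[\max J-J_\theta]\ge\frac{T_d}{47\log(mD/T_d)}.$$

The proof also shows that some design fixed in advance satisfies (a). The tail $T_d$ therefore describes the best fixed design from both sides.

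Part (a) recovers the first bound in (2) up to constant factors in budget and regret. Indeed, let $Q$ be the projection left by $d<m$ maximum-variance evaluations. Then
$$T_d\le\operatorname{tr}(QM)\le\mathbb E\max_x\langle a_x,Qg\rangle\le\sigma e^{\rho_{d+1}/(d+1)}\sqrt{2\log m}.$$
Appendix B contains the proofs.

## 6. Discussion and future work

The information gain determines the exact factor by which $k$ evaluations can fall short of an oracle who knows the signal. Two limitations remain.

### 6.1 Adaptivity

Theorem 1(c) holds against all adaptive algorithms, but it is a worst case over priors. Theorem 5(b) holds for every prior, but only against fixed designs. On particular priors, adaptive algorithms can do much better than $T_d$.

### 6.2 Estimation and computation

We treat the fitted prior as correct, and we count only evaluations. SPECTRAL needs the posterior expectations $M_t$. They can be estimated by simulation without calling the planner, but our analysis assumes their exact values.

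## Appendix A: Proofs in Section 4

Call $V$ *$s$-subgaussian* if $\mathbb E e^{tV}\le e^{t^2s^2/2}$ for all real $t$. Such a variable exceeds $s\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. By Hölder's inequality, the parameters $s$ add under sums, even without independence. We use three published results.

- **Sudakov–Fernique** (Adler and Taylor, 2007, Theorem 2.2.3). If Gaussian vectors $V,W$ have the same mean and $\operatorname{Var}(V_x-V_y)\le\operatorname{Var}(W_x-W_y)$ for all $x,y$, then $\mathbb E\max V\le\mathbb E\max W$.
- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.5). An $L$-Lipschitz function of a standard Gaussian vector, minus its mean, is $L$-subgaussian.
- **Median and mean** (Kwapień, 1994). The median of a convex function of a Gaussian vector is at most its mean.

**Proof of Lemma 3.** Let $X=\mathbb E[J\mid J_S]$, $Y=J-X$ and $\alpha=\alpha(\kappa)$. The vectors $X$ and $Y$ are independent. Fix $x,y$, and write $v(W)=\operatorname{Var}(W_x-W_y)$. Condition (3) says $v(\xi)\ge v(Y)/\kappa$, so
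$$v(f)=v(X)+v(Y)-v(\xi)\le v(X)+\alpha^2v(Y)=v(X+\alpha Y).$$
Both $f$ and $X+\alpha Y=(1-\alpha)X+\alpha J$ have mean $\mu$. Sudakov–Fernique and convexity give
$$\mathbb E\max f\le(1-\alpha)\,\mathbb E\max X+\alpha\,\mathbb E\max J.$$
Equivalently, $(1-\alpha)(\mathbb E\max J-\mathbb E\max X)\le R_f$. To finish, note that $\mathbb E J_{\hat\theta}=\mathbb E\max X$ and $1/(1-\alpha)=1+\varepsilon(\kappa)$. ∎

Two more lemmas prepare the main proof. The first is the standard determinant estimate.

**Lemma 6.** *Take the white split and $\kappa\ge e^{2\rho_k/k}$. Among any $k$ distinct successive evaluations, one has posterior variance at most $\kappa\sigma^2$ when it is made. After the first $k-1$ rounds of BOX$^\infty$, every posterior variance is at most $\kappa\sigma^2$.*

*Proof.* Let $A$ be the evaluated set. The product of the $k$ successive variances is $\det\Sigma_A\le(\kappa\sigma^2)^k$, which proves the first claim. If maximum-variance selection is run for $k$ rounds, these variances are nonincreasing. The last is the largest variance after $k-1$ rounds. ∎

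The second says that independent coordinates nearly maximize the expected maximum, whatever the means. Its truncation step goes back to Lai and Robbins (1976).

**Lemma 7.** *Let $W$ be a centered Gaussian vector in $\mathbb R^n$ with variances at most $s^2$, and let $Z\sim\mathcal N(0,s^2I_n)$. For all $h\in\mathbb R^n$ and $h_0\in[-\infty,\infty)$,*
$$\mathbb E\max\{h_0,\max(h+W)\}\le\mathbb E\max\{h_0,\max(h+Z)\}+0.6\,s.$$

*Proof.* The case $s=0$ is trivial, so scale to $s=1$. Let $t$ be the median of $\max(h+Z)$, and let $p_x=\Pr[h_x+Z_x>t]$. Then $\prod_x(1-p_x)=1/2$. Hence $\sum_xp_x\le\log2$, and $t\ge h_x$ for every $x$.

The mean excess $\mathbb E[Z_x-u\mid Z_x>u]$ decreases in $u$ and equals $\sqrt{2/\pi}$ at $u=0$. Together with Jensen's inequality, this gives
$$\mathbb E(h_x+W_x-t)_+\le\mathbb E(h_x+Z_x-t)_+\le\sqrt{2/\pi}\;p_x.$$
The left side of the claim is therefore at most
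$$\max\{h_0,t\}+\sum_x\mathbb E(h_x+W_x-t)_+\le\max\{h_0,t\}+\sqrt{2/\pi}\,\log2.$$
The last term is less than $0.6$. Kwapień's theorem gives $t\le\mathbb E\max(h+Z)$, so $\max\{h_0,t\}\le\mathbb E\max\{h_0,\max(h+Z)\}$. ∎

**Proof of Theorem 1.** Write $\alpha=\alpha(\kappa)$. The set $S$ of the first $k-1$ evaluations is deterministic, because posterior variances do not depend on the observed values.

*Step 1: decomposition.* Let $\xi'$ equal $\xi$ outside $S$ and zero on $S$. Put
$$f'=J-\xi',\qquad X=\mathbb E[J\mid J_S],\qquad U=f'-X,\qquad Y=U+\xi'=J-X.$$
The vector $\xi'$ is centered and independent of $(f',J_S)$. Hence $X=\mathbb E[f'\mid J_S]$, and $X,U,\xi'$ are independent. Also $U_S=0$, and Lemma 6 gives
$$\operatorname{Var}Y_x\le\kappa\sigma^2,\qquad\operatorname{Var}U_x\le(\kappa-1)\sigma^2.\tag{4}$$

*Step 2: conditional comparison.* Let $U'$ be an independent copy of $U$. Then $U$ has the same law as $\alpha U+\kappa^{-1/2}U'$. By (4), the coordinates of $\kappa^{-1/2}U'$ have variance at most $\alpha^2\sigma^2$.

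Condition on $(X,U)$. Apply Lemma 7 to the coordinates outside $S$, with $h=X+\alpha U$, $h_0=\max_{x\in S}X_x$, $W=\kappa^{-1/2}U'$ and $Z=\alpha\xi'$. Averaging over $U$ yields
$$\mathbb E[\max f'\mid X]\le\mathbb E[\max(X+\alpha Y)\mid X]+0.6\,\alpha\sigma.$$
Define
$$H=\max f'-\alpha\max J-(1-\alpha)\max X.$$
Since $X+\alpha Y=(1-\alpha)X+\alpha J$, convexity gives $\mathbb E[H\mid X]\le0.6\,\alpha\sigma$.

*Step 3: a pathwise inequality.* We have $r_k\le\max J-J_{\hat\theta}$ and $J_{\hat\theta}=\max X+Y_{\hat\theta}$. We also have $\max f'\ge J_{\theta_f}-\xi'_{\theta_f}$. Therefore
$$(1-\alpha)r_k\le\max J-\max f'+H-(1-\alpha)Y_{\hat\theta}\le r_f+0.6\,\alpha\sigma+V,\tag{5}$$
where
$$V=\xi'_{\theta_f}+\bigl(H-\mathbb E[H\mid X]\bigr)-(1-\alpha)Y_{\hat\theta}.$$

*Step 4: concentration.* We bound the three terms of $V$ in turn.

- Given $f$, the first is a centered Gaussian of variance at most $\sigma^2$. It is $\sigma$-subgaussian.
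- Given $X$, write $(U,\xi')$ as a linear image of a standard Gaussian vector. By (4), $H$ is Lipschitz in that vector with constant $\sigma\sqrt{\kappa-1}+\alpha\sigma\sqrt\kappa$. The second term is thus $2\sigma\sqrt{\kappa-1}$-subgaussian.
- Given $X$, the third is a centered Gaussian. Its standard deviation is at most $(1-\alpha)\sigma\sqrt\kappa=\sigma(\sqrt\kappa-\sqrt{\kappa-1})$.

So $V$ is centered and $b\sigma$-subgaussian. Dividing (5) by $1-\alpha$ proves (a).

*Part (b).* Taking expectations in (5) gives $\mathbb E r_k\le(1+\varepsilon)R_f+0.6\,\varepsilon\sigma$. For the other bound, (4) gives
$$\operatorname{Var}(Y_x-Y_y)\le4(\kappa-1)\sigma^2+2\sigma^2=(2\kappa-1)\operatorname{Var}(\xi_x-\xi_y)\qquad(x\ne y).$$
Apply Lemma 3 and the inequality $\varepsilon(2\kappa-1)\le2\varepsilon(\kappa)$.

*Part (c).* Here $\rho_k=\frac k2\log\kappa$, and $f$ has independent $\mathcal N(0,(\kappa-1)\sigma^2)$ coordinates. Let $\ell_m=\sigma\sqrt{2\log m}$. Then
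$$\max J/\ell_m\to\sqrt\kappa,\qquad J_{\theta_f}/\ell_m\to\sqrt{\kappa-1},$$
both in probability and in mean. Each new score that an algorithm sees is $\mathcal N(0,\kappa\sigma^2)$ and independent of the past. Its best score is therefore bounded in $L^1$, uniformly in $m$ and in the algorithm. Both ratios tend to $\sqrt\kappa/(\sqrt\kappa-\sqrt{\kappa-1})=1+\varepsilon$. ∎

**Proof of Proposition 2.** Let $\tau$ be the first round in which the selected constraint $y$ has posterior variance at most $\kappa\sigma^2$. Lemma 6 gives $\tau\le k$. Whether $\tau=t$ is determined by the observations before round $t$, so we may condition on the history before round $\tau$.

Given that history, each untried $x$ has $f_x\sim\mathcal N(X_x,s_x^2)$ and $J_x\sim\mathcal N(X_x,s_x^2+\sigma^2)$ for some $X_x,s_x$. With probability at least $1-\delta/2$, every untried $x$ satisfies $f_x\le X_x+\zeta_0s_x$.

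Cauchy–Schwarz gives $\alpha(\kappa)s_x+\sigma/\sqrt\kappa\le\sqrt{s_x^2+\sigma^2}$. On the event above, the selection rule then implies
$$f_x\le X_x+\zeta\sqrt{s_x^2+\sigma^2}-\frac{\zeta\sigma}{\sqrt\kappa}\le X_y+\zeta\sigma\left(\sqrt\kappa-\frac1{\sqrt\kappa}\right)=X_y+\sigma\zeta_0\sqrt{\kappa-1}.$$
If $\theta_f$ was tried before round $\tau$, then $r_k\le r_f$. Otherwise,
$$r_k-r_f\le J_{\theta_f}-J_y\le\sigma\zeta_0\sqrt{\kappa-1}+\xi_{\theta_f}-(J_y-X_y).$$
The variable $\xi_{\theta_f}-(J_y-X_y)$ is $(1+\sqrt\kappa)\sigma$-subgaussian. Its tail bound at level $\delta/2$ completes the proof. ∎

## Appendix B: Proofs in Section 5

**Lemma 8.** *The set $S$ chosen by PAIRS satisfies (3) with $\kappa=\bar\kappa$.*

*Proof.* Suppose first that all contrasts have positive denominators. If the chosen contrasts form a basis, every difference is determined by $J_S$, and we are done.

Otherwise call them $z_1,\dots,z_{q-1}$. Let $z_q$ be any contrast with $v=\operatorname{Var}(z_q\mid z_1,\dots,z_{q-1})>0$. Since $J_S$ determines $z_1,\dots,z_{q-1}$, it suffices to show $v\le\bar\kappa$.

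The covariance $G$ of $(z_1,\dots,z_q)$ is positive definite. It splits as $G=G_f+G_\xi$, where $\operatorname{rank}G_f\le d$ and $G_\xi$ has unit diagonal. Let $G_{-i}$ be $G$ with row and column $i$ deleted. No exchange increases the determinant, so
$$(G^{-1})_{ii}=\frac{\det G_{-i}}{\det G}\le\frac{\det G_{-q}}{\det G}=\frac1v.$$
Let $\beta_1,\dots,\beta_q$ be the singular values of $B=G^{-1/2}G_\xi^{1/2}$. The nuclear norm of a product is at most the product of the Frobenius norms. Hence
$$\sum_i\beta_i\le\sqrt{\operatorname{tr}G^{-1}\cdot\operatorname{tr}G_\xi}\le q/\sqrt v.\tag{6}$$

We bound this sum from below in two ways. First, $BB^{\mathsf T}=I-G^{-1/2}G_fG^{-1/2}$, so at least $q-d$ of the $\beta_i$ equal 1.

Second, let $A$ be the set of endpoints of $z_1,\dots,z_q$, so that $|A|\le2q\le k$. By data processing,
$$-\sum_i\log\beta_i=\tfrac12\log\frac{\det G}{\det G_\xi}=I(f_A;z_1,\dots,z_q)\le I(f_A;J_A)\le\rho_k.$$
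The inequality of arithmetic and geometric means gives $\sum_i\beta_i\ge qe^{-\rho_k/q}$. Combining the two lower bounds with (6) proves $v\le\bar\kappa$.

If some denominator vanishes, run the selection with the split $((1-\eta)F,\ N+\eta F)$ for $\eta\in(0,1)$. All denominators are then positive. The rank is unchanged, and the information gain does not increase, by data processing. There are finitely many sets, so one set $S$ is selected along a sequence $\eta\downarrow0$. PAIRS uses that set, and (3) passes to the limit. ∎

**Proof of Theorem 4.** PAIRS makes at most $2(q-1)+1\le k$ evaluations. Apply Lemmas 8 and 3. ∎

**Lemma 9.** *There are weights $w_{xy}\ge0$ such that $M=\sum_{x<y}w_{xy}(a_x-a_y)(a_x-a_y)^{\mathsf T}$.*

*Proof.* Let $p_x=e^{\beta J_x}/\sum_ye^{\beta J_y}$ with $\beta>0$. Gaussian integration by parts gives
$$\mathbb E\Bigl[\sum_xp_xa_xg^{\mathsf T}\Bigr]=\sum_{x<y}\beta\,\mathbb E[p_xp_y]\,(a_x-a_y)(a_x-a_y)^{\mathsf T}.$$
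Almost surely, all maximizers of $J$ have the same vector $a_x$. By dominated convergence, the left side tends to $M$ as $\beta\to\infty$. The right side stays in a finitely generated cone, and such cones are closed. ∎

The next lemma collects known facts about volume sampling.

**Lemma 10.**

*(i) If $B\succeq0$ and $0\le d\le j$, then $\Psi_j(B)\le\frac{j+1}{j+1-d}\sum_{i>d}\lambda_i(B)$.*

*(ii) $\Psi_j$ is concave on positive semidefinite matrices and nondecreasing in each eigenvalue.*

*(iii) Let $B=\sum_iv_iv_i^{\mathsf T}$ and $j\ge1$, and let $P_i$ project onto $v_i^\perp$. Then $\Psi_{j-1}(P_iBP_i)\le\Psi_j(B)$ for some $i$.*

*Proof.* (i) Every set of $j+1$ indices contains at least $j+1-d$ indices larger than $d$. Hence $(j+1-d)e_{j+1}\le e_j\sum_{i>d}\lambda_i$.

(ii) Marcus and Lopes (1957) prove that $e_{j+1}/e_j$ is superadditive on the positive orthant. It is also nonnegative and homogeneous of degree one, so it is concave and nondecreasing. By (i) with $d=j$, our convention extends it continuously to the closed orthant. A symmetric concave function of the eigenvalues is a concave function of the matrix (Davis, 1957).

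(iii) If $e_j(B)=0$, then $B$ has rank less than $j$ and both sides vanish. Suppose $e_j(B)>0$. By Cauchy–Binet, $e_l(B)$ is the sum of the squared volumes spanned by $l$ of the $v_i$. Expressing each volume as base times height gives
$$\sum_i\|v_i\|^2e_l(P_iBP_i)=(l+1)e_{l+1}(B).$$
The case $l=j-1$ shows that the weights $\pi_i=\|v_i\|^2e_{j-1}(P_iBP_i)/(je_j(B))$ sum to one. The case $l=j$ shows that $\sum_i\pi_i\Psi_{j-1}(P_iBP_i)=\Psi_j(B)$. ∎

**Proof of Theorem 5(a).** We may assume $m\ge2$. Given $\mathcal H_t$, the vector $(I-Q_t)g$ is known and $Q_tg\sim\mathcal N(0,Q_t)$. Lemma 9, applied to this posterior, writes $M_t=\sum_iv_iv_i^{\mathsf T}$. Here $i$ ranges over pairs $(x,y)$, and $v_i$ is a multiple of $Q_t(a_x-a_y)$.

Choose $i$ by Lemma 10(iii) with $j=s-t$. Let $Q$ be the projection that results from evaluating that pair. Then $Qv_i=0$, so $QM_tQ=Q(P_iM_tP_i)Q$. The ordered eigenvalues of this matrix are at most those of $P_iM_tP_i$. By Lemma 10(ii) and the selection rule,
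$$\Psi_{s-t-1}(Q_{t+1}M_tQ_{t+1})\le\Psi_{s-t}(M_t).$$

The projection $Q_{t+1}$ is determined by $\mathcal H_t$, so $\mathbb E[M_{t+1}\mid\mathcal H_t]=Q_{t+1}M_tQ_{t+1}$. Concavity and Jensen's inequality give
$$\mathbb E[\Psi_{s-t-1}(M_{t+1})\mid\mathcal H_t]\le\Psi_{s-t}(M_t).$$
Since $\Psi_0$ is the trace, iteration yields $\mathbb E\operatorname{tr}M_s\le\Psi_s(M)$.

Let $X=\mathbb E[J\mid\mathcal H_s]$. Because $\max X\ge X_{\theta_*}$,
$$\mathbb E[J_{\theta_*}-J_{\hat\theta}\mid\mathcal H_s]\le\mathbb E[J_{\theta_*}-X_{\theta_*}\mid\mathcal H_s]=\operatorname{tr}M_s.$$
Lemma 10(i) now gives the first inequality in (a). The second follows from $s+1\ge2\lfloor k/4\rfloor$.

For a fixed design, run the same selection with $Q_tMQ_t$ in place of $M_t$. The same argument, without Jensen's inequality, gives $\mathbb E[J_{\theta_*}-J_{\hat\theta}]\le\operatorname{tr}(Q_sM)\le\Psi_s(M)$. ∎

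**Proof of Theorem 5(b).** Let $X$ be the posterior mean after the $d$ observations, let $Y=J-X$, and let $Q$ be the remaining projection. The best constraint to name is $\hat\theta$. Put
$$\chi=\max J-J_{\hat\theta},\qquad R=\mathbb E\chi,\qquad\Delta_x=\max X-X_x.$$
Since $I-Q$ has rank at most $d$,
$$T_d\le\operatorname{tr}(QM)=\mathbb E Y_{\theta_*}=R+\mathbb E\Delta_{\theta_*}.\tag{7}$$

We bound the last term conditionally on $X$. Let $s_x\le D$ be the standard deviation of $Y_x-Y_{\hat\theta}$. Only constraints with $\Delta_x>0$ and $s_x>0$ can contribute. For these, put
$$u_x=(Y_x-Y_{\hat\theta})/s_x,\qquad z_x=\Delta_x/s_x.$$
Each $u_x$ is standard normal, and $\theta_*=x$ implies $u_x\ge z_x$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Fix $Z\ge1$.

*Constraints with $z_x>Z$.* Using $z\bar\Phi(z)\le\varphi(z)$, their total contribution is at most
$$\sum_{x:\,z_x>Z}s_xz_x\bar\Phi(z_x)\le mD\varphi(Z).$$

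*Constraints with $z_x\le Z$.* For $\tau>0$, let $A_\tau=\{x:\Delta_x>\tau,\ z_x\le Z\}$. Let $V_\tau=\max_{x\in A_\tau}(u_x-z_x)$, with value $-\infty$ if $A_\tau$ is empty. We claim that
$$\Pr[V_\tau\ge0]\le13\Pr[V_\tau\ge1/Z].\tag{8}$$

Fix $x\in A_\tau$. For each $y\in A_\tau$, write $u_y=c_yu_x+u_y^\perp$, where $c_y\le1$ and the residuals $u_y^\perp$ are jointly independent of $u_x$. Condition on the residuals. Increasing $u_x$ does not decrease any difference $(u_x-z_x)-(u_y-z_y)$. So the event that $x$ is the first maximizer in $V_\tau$ has the form $\{u_x\ge a\}$, up to a null set, for some $a\in[-\infty,\infty]$.

The hazard rate satisfies $\varphi(t)/\bar\Phi(t)\le t+1$ for $t\ge0$. Therefore
$$\bar\Phi(\max\{a,z_x\})\le\exp\Bigl(\int_{z_x}^{z_x+1/Z}(t+1)\,dt\Bigr)\,\bar\Phi(\max\{a,z_x+1/Z\}).$$
The exponential is at most $e^{5/2}<13$. Averaging over the residuals and summing over $x$ proves (8).

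If $\theta_*\in A_\tau$, then $V_\tau\ge0$. If $V_\tau\ge1/Z$, then some $x\in A_\tau$ satisfies $\chi\ge s_x/Z\ge\Delta_x/Z^2>\tau/Z^2$. These constraints therefore contribute
$$\int_0^\infty\Pr[\theta_*\in A_\tau]\,d\tau\le13\int_0^\infty\Pr[\chi>\tau/Z^2]\,d\tau=13Z^2\,\mathbb E[\chi\mid X].$$

*Conclusion.* Averaging over $X$ and substituting in (7) gives
$$T_d\le14Z^2R+mD\varphi(Z).$$
We also have
$$T_d\le\operatorname{tr}M\le\sum_x\mathbb E\langle a_x-a_1,g\rangle_+\le mD/\sqrt{2\pi}.$$
So the choice $Z^2=2\log(mD/T_d)$ satisfies $Z^2\ge\log(2\pi)>1$. It gives $mD\varphi(Z)=T_d/\sqrt{2\pi}<0.4\,T_d$. Hence $0.6\,T_d\le28R\log(mD/T_d)$, which implies (b). ∎
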